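# The low-rate trade-off between control performance and communication cost in event-triggered control with short packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an unstable linear stochastic plant whose actuator is reached over an erasure link with independent losses and acknowledgements. Each packet holds $L$ commands, which are played from a buffer, and an empty buffer gives zero input. Let $J^*(R)$ be the least quadratic cost over all causal triggering rules and control laws with transmission rate at most $R$. For almost every plant that linear packet feedback can stabilize at full rate, we show that $\ln J^*(R)$ is of order $1/R$ as $R\to0$. Up to a factor subexponential in the number of unstable modes, the coefficient is $\max_k h_k\theta^{-k/m}$. Here $h_k$ is the $k$th largest growth rate, $m$ is the number of inputs, and $\theta<1$ is an explicit function of $L$ and the loss probability. For modes with comparable growth rates, the coefficient is therefore exponential in their number when $L$ is fixed, and a logarithmic packet length is necessary and sufficient to make it polynomial. We find the coefficient exactly for long packets and for a single-input unstable oscillator. The converse rests on a list-decoding bound for sparse polynomials.

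**Keywords:** Event-triggered control; Packetized control; Packet loss; Fundamental limits; List decoding

## I. Introduction

An event-triggered controller saves communication by leaving the plant alone most of the time. If the plant is unstable, the few transmissions that remain must undo a large amount of growth. For a higher-order plant this takes several coordinated commands, and one missing command can spoil the effect of the others.

Demirel, Gupta, Quevedo and Johansson [1] address this by placing a complete dead-beat sequence in each packet. They compute the communication rate and quadratic cost of the resulting threshold scheme. In their simulations with losses, the scheme clearly outperforms one that sends single commands. They attribute this to the latter's need for consecutive successful transmissions.

That explanation concerns two particular controllers. A different controller might prepare the state so that many different loss patterns could still bring it back to the origin. This paper asks whether the need for an uninterrupted sequence is a property of the *optimal* trade-off, and how long the packets really have to be.

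### A. Related work

The comparison of event-based and periodic control goes back to Åström and Bernhardsson [2]. Optimal triggering has been studied mainly on the sensor side, where one message can carry the whole state or its estimate [3], [4]. On the actuator side, Demirel et al. [5] optimize the inputs under a threshold rule, and Nishida and Okano [6] construct rollout policies that improve on periodic control. Kostina and Hassibi [7] give rate-cost converses in which rate is measured in bits rather than packets.

For lossy actuation at full rate, stabilizability is treated by Elia [8] and Schenato et al. [9]. Fischer et al. [10] bound the sequence length needed for bounded cost. Akbarzadeh et al. [11] choose the length so that long runs of losses are unlikely. Jungers et al. [12] decide controllability under data losses and note that choosing the inputs in real time is a further problem. None of these works bounds the cost of all event-triggered policies in terms of packet rate, packet length and plant order.

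Our algebraic tool is close to the list-decoding theorems of Brakensiek, Gopi and Makam [13] and of Chen and Zhang [14]. The induction over an affine flag in the proof of Lemma 10 is adapted from [14]. The step that precedes it follows the classical Palatini–Terracini reasoning about generic points.

### B. Main contributions of the paper

All results hold for generic plants, a class of full Lebesgue measure. The upper bounds also require stabilizability at full rate.

The main result, Theorem 7, bounds the low-rate exponent of the optimal trade-off from both sides, for every order, number of inputs and packet length. The lower bound covers nonlinear, randomized and history-dependent policies. For a fixed loss probability $p$ and $d$ unstable modes, the two bounds differ by a factor $e^{O(\sqrt d)}$. For modes with comparable growth rates, they place the transition from an exponential to a polynomial exponent at a packet length of about $\ln d/\ln(1/p)$. Theorems 4 and 5 give the exponent exactly in two cases.

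### C. Outline of the paper

Section II states the problem. Section III treats the two exactly solvable cases, and Section IV treats plants of arbitrary order. Section V gives examples and Section VI concludes. Proofs are in the appendix.

### D. Notation

For vectors, $|\cdot|$ is the maximum norm. We write $x^+=\max(x,0)$ and $\ln^\pm x=(\pm\ln x)^+$. The number of monomials of a polynomial $U$ is $\#U$. A tuple of points is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Constants $C$ may change from line to line.

## II. Problem formulation

### A. Control architecture and communication channel

We use the architecture of [1], with the packet length as a free parameter. At each time the controller observes the state and may send a packet of $L\ge1$ commands. Each packet is lost with probability $p\in(0,1)$, independently of everything else. The controller learns the outcome before the next step. Put $q=1-p$.

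A delivered packet overwrites the buffer, which is initially empty. The actuator applies the first command at once and the others in the following steps. It applies zero when the buffer is empty. A time slot $t$ is *covered* if a packet is delivered at one of the times $t-L+1,\dots,t$. The input vanishes in every uncovered slot.

### B. Process model

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$
The noise is i.i.d. $\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succ0$. The initial state is independent of it and has a finite second moment. The unstable eigenvalues are ordered as $|\lambda_1|\ge\dots\ge|\lambda_d|>1$, with $d\ge1$, and $h_k=\ln|\lambda_k|$.

Suppose the eigenvalues are simple and each unstable mode is reachable from the first input. The unstable modal coordinates $y_t\in\mathbb C^d$ can then be scaled so that
$$y_{t+1}=D(y_t+Gu_t)+\omega_t,\qquad D=\operatorname{diag}(\lambda_i),\quad G_{i1}=1. \tag{1}$$
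To mode $i$ we attach the point $a_i=(1/\lambda_i,G_{i2},\dots,G_{im})\in\mathbb C^m$.

**Definition 1.** The plant is *generic* if the following hold.

1. The eigenvalues are simple and lie off the unit circle. Two unstable eigenvalues have equal modulus only if they are conjugate. The form (1) exists and $G$ has no zero entry.
2. For every $r$ there is a $C$ with the following property. If $P\ne0$ is a polynomial of degree at most $N$ whose integer coefficients have absolute sum at most $r$, then
$$|P(a_1,\dots,a_d)|\ge (N+2)^{-C}\max_{\chi}|\chi(a_1,\dots,a_d)|, \tag{2}$$
where $\chi$ ranges over the monomials of $P$.

**Lemma 2.** Lebesgue-almost every pair $(A,B)$ with $d\ge1$ is generic.

### C. Controller design and performance criterion

A *policy* decides when to transmit and what to send. It may use the current state, the whole past and independent randomness. Its rate and cost are
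$$\limsup_{T\to\infty}\frac1T\mathbf E[\text{number of transmissions before }T],\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf E\big[x_t^\top Q_xx_t+u_t^\top Q_uu_t\big],$$
where $Q_x\succ0$ and $Q_u\succeq0$. Let $J^*(R)$ be the infimum of the cost over policies of rate at most $R$. The *low-rate exponents* are
$$\mathcal E_-=\liminf_{R\to0}R\ln J^*(R),\qquad \mathcal E_+=\limsup_{R\to0}R\ln J^*(R).$$
When they coincide and are finite, a large cost budget $J$ requires a rate of about $\mathcal E_\pm/\ln J$. The exponent is thus the communication cost of a given performance.

The upper bounds use the following assumption. The lower bounds do not.

**Assumption 3.** There is a linear map from the state and buffer content to packets such that, when a packet is sent at every step, the noise-free loop is exponentially stable in mean square.

For a generic plant, $p\prod_{i\le d}|\lambda_i|^2<1$ is sufficient for every $L$. This is the single-input condition of [8], [9].

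## III. Event-triggered control of low-order systems

We begin with plants whose unstable order is small enough for a dead-beat sequence to fit in one packet.

**Theorem 4 (Long packets).** Every generic plant satisfies $\mathcal E_-\ge2h_1/q$. If also $d\le mL$ and Assumption 3 holds, then
$$\mathcal E_-=\mathcal E_+=2h_1/q .$$

The bound is attained by retransmitting a dead-beat sequence until it arrives, which is the mechanism of [1]. Next we take a case in which the sequence does not fit.

**Theorem 5 (Unstable oscillator).** Consider a generic plant with $m=L=1$ whose unstable eigenvalues are one complex conjugate pair. Under Assumption 3,
$$\mathcal E_-=\mathcal E_+=2h_1\Big(\frac1q+\frac1{q^2}\Big).$$

The factor in parentheses is the mean waiting time for two consecutive successes. For this plant, the explanation offered in [1] therefore applies to the best possible controller.

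## IV. Event-triggered control of higher-order systems

### A. The optimal trade-off

Let $\theta\in(0,1)$ be the unique positive solution of
$$\sum_{j=1}^Lqp^{j-1}\theta^{-j}=1. \tag{3}$$
This is the classical decay rate of the probability that no run of $L$ losses occurs. For $L=1$ it equals $q$.

**Lemma 6.**

(a) If packets are sent at all integer times, any given set of $r$ slots is entirely covered with probability at most $\theta^r$.

(b) If packets are sent in $r\ge1$ consecutive slots, these slots are all covered with probability at least $q\theta^{r-1}$.

(c) We have $\theta^L\ge q$ and $qp^L\le1-\theta\le p^L$.

**Theorem 7 (Optimal trade-off).** Every generic plant satisfies
$$\mathcal E_-\ \ge\ \max_{1\le k\le d}\ k^{-5}\,h_k\,\theta^{\,4-(k-2\sqrt k)/m}. \tag{4}$$
If Assumption 3 holds, then also
$$\mathcal E_+\ \le\ \frac6q\ \max_{1\le k\le d}\ k^{5}\,h_k\,\theta^{-k/m}. \tag{5}$$

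**Corollary 8 (Packet length).** Fix $p$ and $m$. Consider a sequence of generic plants with $d\to\infty$ and packet lengths $L=L(d)$. Suppose that Assumption 3 holds and that $h_1/h_d$ is polynomially bounded in $d$.

(a) If $L$ is constant, then $\ln(\mathcal E_\pm/h_1)=(d/m)\ln(1/\theta)+O(\sqrt d)$.

(b) The ratios $\mathcal E_\pm/h_1$ are polynomially bounded in $d$ if and only if
$$L\ge\frac{\ln d-\ln\ln d}{\ln(1/p)}-O(1).$$

A complete dead-beat sequence, as used in [1], needs at least $d/m$ commands.

### B. Achievability

Call $k$ a *break* if $k\in\{0,d\}$ or $h_k>h_{k+1}$. For a break $k\ge1$, the first $k$ modes form a real system. By (2), it is controllable in $\nu_k=\lceil k/m\rceil$ steps.

A *round* lasts $\nu_k$ steps. At its start, the controller computes a dead-beat sequence for these modes. In each step it sends the remainder of that sequence, truncated or padded with zeros to length $L$. A *$k$-burst* repeats rounds until all slots of one round are covered. By Lemma 6(b), its mean number of transmissions satisfies
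$$N_k\le \nu_k\theta^{1-\nu_k}/q. \tag{6}$$

Two variants are cheaper. If $L\ge\nu_k$, we send a freshly computed sequence until one arrives and then let it play out, so that $N_k=1/q$. If $L=1$ and $\nu_k=2$, we restart after every loss, so that $N_k=1/q+1/q^2$.

Faster modes need more frequent bursts, which leads to a nested schedule.

**Proposition 9.** For a generic plant under Assumption 3, and any breaks $0=k_0<k_1<\dots<k_r=d$,
$$\mathcal E_+\le2\Big(\sum_{i=1}^r\sqrt{h_{k_{i-1}+1}\,N_{k_i}}\Big)^2 .$$

The transmission times of this scheme depend only on a clock and on the acknowledgements. By (4), state-dependent triggering can improve its exponent by at most a factor $e^{O(\sqrt d)}$ for fixed $p$.

### C. Converse

An input sequence that cancels a given state corresponds to a polynomial with prescribed values at $a_1,\dots,a_k$. If the sequence uses few slots, the polynomial has few monomials. To insure itself against losses, the controller would need a state that many such sequences cancel. The next lemma limits their number.

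**Lemma 10.** Let $(a_1,\dots,a_k)$ be a generic tuple of points of $\mathbb C^m$. Consider complex polynomials in $m$ variables.

(a) Let $1\le\ell\le k'\le k$. If distinct polynomials $U_0,\dots,U_\ell$ agree at $a_1,\dots,a_{k'}$, then
$$\sum_j\#U_j\ge\ell(k'-\ell+2).$$
In particular, a nonzero $U$ vanishing at these points has $\#U>k'$. Moreover, at most $\sqrt k$ polynomials with $\#U\le k'-2\sqrt k$ take any prescribed values there.

(b) Let $x\in\mathbb C^k$ be nonzero, with $x_i=0$ for $i>k_0$. If $U_1\neq U_2$ and $U_j(a_i)=x_i$ for all $i\le k_j$, $j=1,2$, then
$$(k_1-\#U_1)+(k_2-\#U_2)<k_0 .$$

Part (a) is not enough by itself. The controller needs only approximate cancellation, and during a long silence the modes separate exponentially, which creates new approximate cancellations. Part (b) shows that this gives no advantage.

Consider the first $k$ modes of (1) without noise. For $b\in\mathbb N$, a *$b$-collapse* is a time $t$ with $y_t\ne0$ and $|y_{t+1}|\le e^{-b}|y_t|$. Set
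$$H=k^{3/2},\qquad s=\Big\lfloor\frac{k-2-2\sqrt k}{m}-1-\frac{\ln H}{\ln(1/\theta)}\Big\rfloor,\qquad \kappa=\frac{LH\theta^s}{1-\theta}. \tag{7}$$

**Proposition 11.** Let the plant be generic and $s\ge1$. There is a constant $C_0$ such that the following holds for every $M$ and all sufficiently large $b$. Start from any state and buffer content, and use any deterministic policy for at most $b^2$ steps and at most $M$ transmissions. Let $Z$ be the largest number of $b$-collapses that are pairwise at least $b$ steps apart. Then
$$\mathbf E[Z]\le C_0+\kappa M.$$

Thus each large reduction of the state costs at least about $1/\kappa$ transmissions. Noise forces such reductions to recur, and this gives (4).

**Remark 12.** The exponents are defined by letting $R\to0$ for a fixed plant. We do not estimate how small $R$ must be. Outside Theorems 4 and 5, we do not prove that $\mathcal E_-=\mathcal E_+$. Because of its lower-order factors, (4) improves on Theorem 4 only at high order.

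## V. Numerical examples

### A. Effect of the packet length

For the oscillator of Theorem 5 with $p=0.2$, the exponent is $5.625\,h_1$ for $L=1$ and $2.5\,h_1$ for $L=2$. At low rates, the optimal cost with single commands is therefore the optimal packetized cost raised to the power $2.25+o(1)$.

The table lists $\theta$. In parentheses is the number of additional modes per input that doubles $\theta^{-k/m}$.

| | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|
| $p=0.2$ | 0.8000 (3.1) | 0.9657 (20) | 0.9935 (106) |
| $p=0.3$ | 0.7000 (1.9) | 0.9266 (9.1) | 0.9799 (34) |

Take a generic plant with $m=1$, $d=200$ and $p=0.3$ that satisfies Assumption 3. For $L=1$, (4) gives $\mathcal E_->10^{14}h_d$. For $L=5$, Proposition 9 with $r=1$ gives $\mathcal E_+<10^3h_1$.

### B. A nongeneric plant

Genericity cannot be dropped from (4). Let $A=e^h\Pi$, where $\Pi$ is the cyclic shift of $\mathbb R^n$. Let $B=Ae_1$, $L=1$ and $pe^{2nh}<1$.

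In the rotating frame, the input acts on one coordinate at a time. A burst can therefore clear the coordinates separately, transmitting only when the current one has not yet been cleared. This takes $n/q$ transmissions on average. The proof of Proposition 9 applies to this burst and gives $\mathcal E_+\le2nh/q$. In contrast, almost every nearby plant obeys the lower bound (4), which is exponential in $n$.

## VI. Conclusions

For generic plants that are stabilizable at full rate, the low-rate trade-off is governed by the probability of playing a dead-beat sequence without a buffer underflow. No triggering rule or nonlinear control law improves on repeated dead-beat bursts by more than a subexponential factor in the exponent. For comparable modes, packets of logarithmic length remove the exponential penalty. Whether the term $2\sqrt k$ in (4) can be removed remains open.

## VII. Appendix

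### Proof of Lemma 2

Condition 1 holds on an open set of full measure. Locally on this set, describe the real coordinates of $(a_1,\dots,a_d)$ by their log-moduli, and each conjugate pair by a log-modulus and an argument. This gives $\zeta\in\mathbb R^{md}$. Varying $B$ and the eigenvalues with the eigenvectors fixed shows that $(A,B)\mapsto\zeta$ is a submersion. It therefore suffices to prove (2) for fixed $r$ and almost every $\zeta$ in a cube.

Put $K=N+2$. The monomials of $P$ have the form $\pm\exp\langle\beta,\zeta\rangle$, with distinct vectors $\beta$ of Gaussian integers of size $O(K)$. Some $v\in\{1,\dots,r^2\}^{md}$ makes the numbers $\langle\beta,v\rangle$ distinct, because a product of fewer than $r^2$ nonzero linear forms cannot vanish on this grid.

Along a line in direction $v$, $P$ is thus a sum $f$ of at most $r$ exponentials, whose frequencies are $O(K)$ and at least $1$ apart. Let $f_*$ be the largest modulus of a term. Inverting a Vandermonde matrix gives $\max_{j<r}|f^{(j)}|\ge K^{-C}f_*$. Also $|f^{(j)}|\le K^Cf_*$ for $j\le r$.

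Hence the part of the line inside the cube splits into $K^{O(1)}$ intervals with two properties. On each, $f_*$ varies by at most a factor $2$. On each, the real or imaginary part of one $f^{(j)}$, $j<r$, stays above $K^{-O(1)}f_*$ in modulus.

We use the standard sublevel estimate [15]: if a real function satisfies $|g^{(j)}|\ge\gamma$ on an interval, with $j\ge1$, then $\{|g|\le\varepsilon\}$ has measure at most $C_j(\varepsilon/\gamma)^{1/j}$. The case $j=0$ needs no estimate. By Fubini's theorem, the set where $|P|\le\varepsilon\max_\chi|\chi|$ has measure at most $K^{O(1)}\varepsilon^{1/r}$.

There are $K^{O(1)}$ polynomials to consider. Take $\varepsilon=K^{-C}$ with $C$ large. By the Borel–Cantelli lemma, almost every $\zeta$ satisfies (2) for all but finitely many $P$. These are almost everywhere nonzero, so enlarging $C$ covers them too. ∎

### Proof of Lemma 6

Let $t$ be the first of the given slots. The first success in $[t-L+1,t]$ is at position $j$ with probability $qp^{j-1}$. It covers at most $j$ of the given slots, and coverage of the others depends only on later trials. Induction and (3) give the bound $\sum_jqp^{j-1}\theta^{r-j}=\theta^r$. This proves (a).

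For $r$ consecutive slots, the probability $\pi_r$ in (a) satisfies $\pi_r=\sum_jqp^{j-1}\pi_{r-j}$, with $\pi_r=1$ for $r\le0$. Induction gives $\pi_r\ge\theta^{r+L-1}$ for $r>-L$. The probability in (b) is at least $q\pi_{r-L}\ge q\theta^{r-1}$.

Finally, $q\le\pi_L\le\theta^L$. Multiplying (3) by $\theta-p$ gives $1-\theta=q(p/\theta)^L$, and (c) follows. ∎

### Proof of Proposition 9

We use three properties of a $k$-burst. Its timing depends only on the acknowledgements, and its duration has an exponential tail. Its commands are fixed linear functions of the first $k$ modes. At its end, the buffer holds only zeros and these modes depend only on noise that entered during the burst.

Put $\alpha_i=h_{k_{i-1}+1}$, $c_i=\sqrt{N_{k_i}/\alpha_i}$ and $S=\sum_i\sqrt{\alpha_iN_{k_i}}$. For a large integer $b$, an *epoch* consists of $b^5$ frames of $b$ steps each, numbered from $1$, followed by $b^3$ steps of the law in Assumption 3.

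Level $i$ is due in every frame whose number is a multiple of $\lceil c_ib\rceil$. In each frame we run a $k_i$-burst for the highest level due, if there is one. If a burst does not finish within its frame, we switch to the law of Assumption 3 for the rest of the epoch. The rate is at most
$$S/b^2+b^{-3}+b^5e^{-\Omega(b)}=(1+o(1))S/b^2 .$$

Let $W$ be the norm of the state and buffer at the start of an epoch, plus the largest $|w_t|$ in that epoch. Let $X_i$ be the largest norm of the first $k_i$ modes at the start of a frame before the switch, with $X_0=0$.

A level-$j$ burst uses commands of size at most $e^{O(b)}(X_j+W)$. If it finishes, the first $k_j$ modes are at most $e^{O(b)}W$ at the end of the frame. Between bursts of level at least $i$, only lower-level bursts occur. Therefore
$$X_i\le e^{\alpha_ic_ib^2+O(b)}(X_{i-1}+W).$$
Up to the switch, the unstable modes and the commands are thus at most $e^{Sb^2+O(b)}W$. The same bound follows for the stable modes.

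Let $V$ be the second moment of the state and buffer at the start of an epoch, so that $\mathbf E[W^2]\le C(V+b^6)$. By Assumption 3, for some $\gamma<1$ the next epoch starts with second moment at most
$$\gamma^{b^3}e^{2Sb^2+O(b)}(V+b^6)+C\le V/2+C'.$$
These moments are bounded, so the cost is at most $e^{2Sb^2+O(b)}$. Choosing $b\sim\sqrt{S/R}$ with rate at most $R$ gives $\mathcal E_+\le2S^2$. ∎

### Proof of Lemma 10

**(a)** For a nonempty $I\subseteq\{0,\dots,\ell\}$, consider tuples $(V_j)_{j\in I}$ in which $V_j$ uses only monomials of $U_j$. Let $\Gamma^I$ be the space of polynomial maps into $\mathbb C^I/\mathbb C\mathbf 1$ that they define. Then $\Gamma^I=\bigoplus_\chi\Gamma^I_\chi\,\chi$. Here $\Gamma^I_\chi$ consists of the classes that are constant on
$$Z_\chi=\{j\in I:\chi\text{ does not occur in }U_j\}.$$
We prove by induction on $|I|$ that
$$\dim\Gamma^I\ge(|I|-1)(k'-\ell+2). \tag{8}$$
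This suffices, since $\dim\Gamma^I\le\sum_j\#U_j$. The case $|I|=1$ is trivial, so let $|I|\ge2$.

For a generic $i$-tuple $\mathbf a$, let $\Gamma(\mathbf a)$ be the subspace of $\Gamma^I$ vanishing on $\mathbf a$. Let $F(\mathbf a)$ be its span over the field of rational functions. The dimension $r_i$ of this span depends only on $i$ and is nonincreasing. We have $r_0\le\ell$, and the tuple $(U_j)$ shows that $r_{k'}\ge1$. Hence $r_i=r_{i+1}=:r\ge1$ for some $i$ with $k'-\ell\le i<k'$.

For this $i$, adding a generic point to $\mathbf a$ leaves $F(\mathbf a)$ unchanged. So does exchanging one point for a new one. Any two generic tuples are connected by such exchanges through a third tuple independent of both. Thus $F(\mathbf a)$ does not depend on $\mathbf a$.

Doubling one variable preserves $\Gamma^I$ and the class of generic tuples, so it preserves $F(\mathbf a)$. The entries of the reduced echelon basis of $F(\mathbf a)$ are then rational functions invariant under doubling each variable. They are therefore constant. So $F(\mathbf a)$ is spanned by a constant subspace $F\subseteq\mathbb C^I/\mathbb C\mathbf 1$ of dimension $r$.

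Put $\Gamma_F=\bigoplus_\chi(\Gamma^I_\chi\cap F)\chi$. Choose $i+2$ points that are generic over a countable field of definition of $F$, and impose vanishing at them on $\Gamma_F$, one at a time. Before each step, the remaining space contains $\Gamma(\mathbf a')$, where $\mathbf a'$ consists of the first $i+1$ points. It therefore has rank $r$ over the rational functions, and the step lowers its dimension by $r$. Consequently
$$\dim\Gamma_F\ge(i+2)r\ge(k'-\ell+2)r. \tag{9}$$

Fix $j_0\in I$ and define $\eta_j\in F^*$ by $\eta_j(f)=f_j-f_{j_0}$. These points affinely span $F^*$. They are distinct, because $(U_j)\in\Gamma_F$ and the $U_j$ are distinct. Choose an affine basis among them. The successive differences of the flag that it generates partition $I$ into nonempty sets $I_0,\dots,I_r$. Points taken from different parts are affinely independent.

If $Z_\chi$ meets $n_\chi$ parts, it follows that
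$$\dim(\Gamma^I_\chi\cap F)\le r-(n_\chi-1)^+=\dim\Gamma^I_\chi-\sum_{l=0}^r\dim\Gamma^{I_l}_\chi .$$
The equality uses $\dim\Gamma_\chi^I=|I|-1-(|Z_\chi|-1)^+$. Summing over $\chi$ and using (9) and the induction hypothesis proves (8).

The first consequence in (a) is the case $\ell=1$, $U_0=0$. For the second, take $\ell=\lfloor\sqrt k\rfloor$. If there were $\ell+1$ such polynomials, we would obtain
$$2k>k'+\ell^2-2\ell\ge2\sqrt k(\ell+1)>2k.$$

**(b)** Consider pairs $(V_1,V_2)$ in which $V_j$ uses only monomials of $U_j$. On each factor separately, impose $V_j(a_i)=0$ for $k_0<i\le k_j$. Then impose $V_1(a_i)=V_2(a_i)$ for $i\le\min(k_0,k_1,k_2)$.

Each condition is an evaluation at a point generic over the space on which it is imposed. The evaluated polynomial is not identically zero on that space: $U_j\ne0$ whenever $k_j>k_0$, and $U_1\ne U_2$. Each condition therefore lowers the dimension by one. Since $(U_1,U_2)$ survives,
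$$\#U_1+\#U_2>(k_1-k_0)^++(k_2-k_0)^++\min(k_0,k_1,k_2)\ge k_1+k_2-k_0. \qquad∎$$

### Proof of Proposition 11

Take $C_0=1+(H+LH/q)/(1-\theta)$. Suppose that, for some $M$, the claim fails along a sequence $b\to\infty$. In this proof $D$ and $G$ are restricted to the first $k$ modes.

**Step 1: Passing to leading order.** A policy is a binary tree of depth at most $M$, indexed by the outcomes of its transmissions. It has a bounded number of transmission times and nonzero inputs. Take the ultraproduct of these trees along a nonprincipal ultrafilter. This gives one finite tree with the same branch probabilities, whose times, states and inputs are sequences modulo the ultrafilter. It suffices to prove $\mathbf E[Z]\le C_0-1+\kappa M$ for this tree.

Write $\alpha\preceq\beta$ if $|\alpha|\le e^{\eta b}|\beta|$ for every real $\eta>0$. Write $\alpha\prec\beta$ if $\beta\ne0$ and $|\alpha|\le e^{-\eta b}|\beta|$ for some real $\eta>0$. Let $\asymp$ mean $\preceq$ in both directions. The numbers $\alpha\preceq1$ form a valuation ring with maximal ideal $\{\alpha\prec1\}$. Let $\mathbb F\supseteq\mathbb C$ be its residue field, and denote reduction by a bar.

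Two times in $[0,2b^2]$ belong to the same *cluster* if their difference divided by $b$ is infinitesimal. Clusters are totally ordered. A path of the tree *visits* the cluster of $0$ and every cluster in which it transmits. All its nonzero inputs lie in visited clusters. Let $t_c=0$ for the initial cluster, and otherwise let $t_c$ be the first transmission time in $c$.

Put $z_t=D^{-t}y_t$, so that
$$z_{t+1}=z_t+D^{-t}Gu_t .$$
Let $\|z\|_c=|D^{t_c}z|$. Then $|y_t|\asymp\|z_t\|_c$ for $t\in c$. Given a *scale* $\varrho\asymp\|z\|_c$, let $\bar z\in\mathbb F^k$ be the reduction of $D^{t_c}z/\varrho$.

Let $U=(U_\tau)$ be a finitely supported family of vectors in $\mathbb F^m$, indexed by times $\tau\ge t_c$ in $c$. Put
$$\operatorname{ev}U=\sum_\tau\overline{D^{t_c-\tau}G}\,U_\tau .$$
Its $i$th coordinate is the value at $a_i$ of the polynomial
$$\sum_\tau X^{\tau-t_c}(U_{\tau1}+Y_2U_{\tau2}+\dots+Y_mU_{\tau m}),$$
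which has at most $m|\operatorname{supp}U|$ monomials.

Lemma 10 remains valid for these polynomials over $\mathbb F$. Indeed, for given monomials, its hypotheses say that a homogeneous linear system has a solution outside finitely many given subspaces. Over an infinite field this is decided by ranks. The matrices involved have bounded size, and their entries are zero or signed monomials $\asymp1$. By (2), each minor is either identically zero or $\asymp1$. So the ranks over $\mathbb F$ equal the ranks over $\mathbb C$ for almost all indices of the sequence.

**Step 2: Subspaces reached by later inputs.** Let $S$ be a set of at most $s$ times $\tau\ge t_c$, and put $r=m|S|<k$. Let $W_S$ be the span of the columns of $D^{-\tau}G$, $\tau\in S$. List the times as $\tau_1\le\dots\le\tau_r$, each repeated $m$ times.

The minor of $(D^{t_c-\tau}G)_{\tau\in S}$ on rows $i_1<\dots<i_r$ has $r!$ distinct monomials. By (2) and the rearrangement inequality, it is
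$$\asymp\ \prod_{j=1}^r|\lambda_{i_j}|^{-(\tau_j-t_c)}. \tag{10}$$
This is largest for the last $r$ rows. By Cramer's rule, $D^{t_c}W_S$ is the graph of a matrix with entries $\preceq1$ over the last $r$ coordinates. Let $\overline W_S\subseteq\mathbb F^k$ be the graph of the reduced matrix.

Suppose now that $S$ lies in clusters later than $c$. Then (10) shows that entry $(i,j)$ of the graph matrix is $\prec1$ unless $|\lambda_i|=|\lambda_j|$. Equality is possible only for $(i,j)=(k-r,k-r+1)$. Let $F_j$ be the span of the last $j$ coordinate vectors. We obtain two facts.

- **(P1)** $\overline W_S$ vanishes on the first $k-r-1$ coordinates.
- **(P2)** $\overline W_S\supseteq F_j$ for some $j\ge r-1$ such that $j=0$ or $h_{k-j}>h_{k-j+1}$.

**Step 3: Plans.** Consider a moment in cluster $c$. A *plan* is a family $U$, supported on slots of $c$ that have not yet been played, such that
$$\bar z+\operatorname{ev}U\in\overline W_S,\qquad|\operatorname{supp}U|+|S|\le s,$$
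for some set $S$ in later clusters. Let $\sigma(U)$ be the least possible $|S|$. The *size* of the plan is $|\operatorname{supp}U|+\sigma(U)$. Its *weight* is
$$\theta^{\sigma(U)}\cdot\mathbf P[\operatorname{supp}U\text{ is covered}],$$
where the probability is computed given the deliveries so far, as if a packet were sent at every remaining opportunity. Let $\Phi$ be the total weight of all plans. If a cluster is entered with $z=0$, set $\Phi=0$ until a nonzero input occurs.

By (P1), plans with a given $\sigma$ take the same values at the first $k'=k-m\sigma-1$ points. They have at most $m(s-\sigma)\le k'-2\sqrt k$ monomials. By Lemma 10(a), there are at most $(s+1)\sqrt k\le H$ plans in total.

**Step 4: Waiting does not help.** Suppose a state $z\ne0$ is left untouched from cluster $c$ until the next visited cluster $c'$. Let $\bar z$ and $\bar z'$ be its reductions in the two clusters, both nonzero. Let $\Phi'$ be the total weight just before the first transmission in $c'$. We claim:

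> Either $\Phi'=0$, or $U=0$ is a plan in $c$ and $\Phi'\le\theta^{\sigma_0}$, where $\sigma_0=\sigma(0)\ge1$.

Take a plan $U$ in $c'$, with a minimal set $S$. Put $S'=\operatorname{supp}U\cup S$ and $r=m|S'|$. Then $\bar z'\in\overline W_{S'}$ in $c'$, so $r\geq1$.

Let $v\in W_{S'}$ have the same last $r$ coordinates as $z$, and write $z_{\rm last}$ for that part of $z$. The graph property gives
$$\|z-v\|_{c'}\prec\|z\|_{c'}\asymp\|z_{\rm last}\|_{c'}.$$
With $g=t_{c'}-t_c$, we also have
$$\|z-v\|_c\le e^{-gh_{k-r}}\|z-v\|_{c'},\qquad \|z\|_c\ge e^{-gh_{k-r+1}}\|z_{\rm last}\|_{c'} .$$
Hence $\|z-v\|_c\prec\|z\|_c$, so $\bar z\in\overline W_{S'}$ in $c$. Thus $0$ is a plan in $c$, and every plan in $c'$ has size at least $\sigma_0$. Also $\sigma_0\ge1$, because $\bar z\ne0$.

On entering $c'$, no future slot is covered. By Lemma 6(a), a plan of size $s_1$ then has weight at most $\theta^{s_1}$. This proves the claim if there is only one plan.

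Suppose there are several. Apply (P2) in $c$ to any set of $\sigma_0-1$ later times. By minimality of $\sigma_0$, we get $\bar z\notin F_j$ for some $j\ge m(\sigma_0-1)-1$ with $j=0$ or $h_{k-j}>h_{k-j+1}$. So one of the first $k-j$ modes is of leading order in $c$, and by $c'$ it dominates the last $j$ modes. Hence $\bar z'$ vanishes beyond coordinate $k_0=k-j$.

Apply Lemma 10(b) and (P1) to two distinct plans of sizes $s_1,s_2$, with $x=-\bar z'$. This gives
$$(k-1-ms_1)+(k-1-ms_2)\le k_0-1\le k-m(\sigma_0-1).$$
Since $s_2\le s$, every plan has size at least $\sigma_0+(k-2)/m-1-s$. By (7),
$$\Phi'\le H\theta^{\sigma_0+(k-2)/m-1-s}\le\theta^{\sigma_0}.$$
This proves the claim.

**Step 5: Evolution within a cluster.** A transmission preserves the conditional mean of each weight. Declining to transmit, or playing a zero input, cannot increase $\Phi$. It remains to consider a nonzero input $u$ in a slot $t$, which is necessarily covered.

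If $z=0$ or $\varrho\prec|u|$, change the scale to $|u|$. The new $\bar z$ is the evaluation of a nonzero family supported at $t$. Adding this family to a new plan would give a nonzero polynomial with at most $m(s-\sigma+1)$ monomials that vanishes at $k-m\sigma-1$ points. Since $m(s+1)\le k-1$, Lemma 10(a) excludes this. So $\Phi$ becomes $0$.

If $|u|\preceq\varrho$, keep the scale. Then $\bar z$ changes by the evaluation of $\overline{u/\varrho}$ at slot $t$. Prefixing this command maps the new plans of size less than $s$ injectively to old plans of equal weight. There are at most $H$ new plans of size $s$. Fewer than $L$ future slots are already covered, so each has weight at most $\theta^{s-L}\le\theta^s/q$. Hence $\Phi$ increases by at most $H\theta^s/q$.

If the new $\bar z$ is nonzero, then $\varrho\asymp\|z\|_c$ still holds. If it is zero, call the cluster *won*. In that case $U=0$ is a plan of weight $1$. We lower $\Phi$ to $1$ and freeze it for the rest of the cluster.

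**Step 6: Conclusion.** Every cluster containing a $b$-collapse is won. Times at least $b$ apart lie in different clusters, so $Z$ is at most the number of won clusters.

By Step 4, leaving a cluster that is not won does not increase $\Phi$. Leaving a won cluster lowers it from $1$ to at most $\theta$. After the last cluster, set $\Phi=0$. Initially $\Phi\le H$, and the mean number of nonzero inputs is at most $L(1+qM)$. Therefore
$$(1-\theta)\,\mathbf E[Z]\le H+L(1+qM)H\theta^s/q .$$
This gives $\mathbf E[Z]\le C_0-1+\kappa M$, a contradiction. ∎

### A balance inequality for the noisy plant

The three converses share the following setup. We may assume $\mathcal E_-<\infty$. Fix $E>\max(\mathcal E_-,0)$ and $\delta>0$. Along a sequence $\Lambda\to\infty$, there are policies with rate at most $1/\Lambda$ and cost at most $e^{E\Lambda}$. Put $\Lambda'=(E/2+\delta)\Lambda$. Quantities "per unit time" are expectations up to time $T$, divided by $T$, with $T\to\infty$ before $\Lambda\to\infty$.

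For the first $k$ modes, define
$$\tilde y_t=y_t+\sum_{\tau\ge t}D^{t-1-\tau}\omega_\tau .$$
The series converges, and
$$\tilde y_{t+1}=D(\tilde y_t+Gu_t).$$
Condition on the initial state, the entire noise sequence and the policy's randomness. Then $\tilde y$ is a noise-free plant under a deterministic policy, and the losses are still i.i.d.

Without this conditioning, $\tilde y_t-y_t$ is independent of $y_t$ and has a fixed Gaussian law with a nonconstant first coordinate. Hence $\mathbf E[\ln^-|\tilde y_t|]\le C$. The time average of $\mathbf E|\tilde y_t|^2$ is at most $Ce^{E\Lambda}$. In particular, $\mathbf E[\ln^+|\tilde y_T|]=O(\ln T)$.

Divide time into blocks of length $b=\lceil\delta\Lambda\rceil$. Mark the blocks that contain a $b$-collapse of $\tilde y$, and let $f$ be their number per unit time.

In an unmarked block, $\ln|\tilde y_t|$ rises by at least $h_k$ in each step with zero input. It falls by at most $b$ in each other step, and there are at most $L/\Lambda$ such steps per unit time. Over a marked block $[t,t+b)$, it falls by at most
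$$\ln^+|\tilde y_t|+\ln^-|\tilde y_{t+b}|\le\Lambda'+e^{-2\Lambda'}|\tilde y_t|^2+\ln^-|\tilde y_{t+b}| .$$
Summed over all blocks, the last two terms contribute $O(e^{-2\delta\Lambda}+1/b)$ per unit time. Telescoping gives
$$h_k\le f\,(\Lambda'+h_kb)+\delta L+o(1). \tag{11}$$

### Proof of Theorem 4

Take $k=1$ and average (11) over the $b$ offsets of the block partition. A marked block contains a nonzero input. On average over the offsets, the slots covered by one packet meet at most $1+L/b$ blocks. Thus $f\le(1+o(1))q/\Lambda$ on average. Letting $\Lambda\to\infty$ and then $\delta\to0$ gives $h_1\le qE/2$.

For the upper bound, use Proposition 9 with $r=1$ and $N_d=1/q$. ∎

### Proof of Theorem 5

The upper bound is Proposition 9 with $N_2=1/q+1/q^2$.

For the converse, take $k=1$ and write $\lambda_1=e^{h_1+\mathrm i\varphi}$. Then $\tilde y_{t+1}=\lambda_1(\tilde y_t+u_t)$ with $u_t$ real. Let $\tau_1<\tau_2<\cdots$ be the delivery times, and put
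$$\Delta_j=h_1+\ln|\tilde y_{\tau_j}|-\ln|\tilde y_{\tau_j+1}|,\qquad \Lambda''=\Lambda'+\delta\Lambda+h_1,\qquad \widehat\Delta_j=\min(\Delta_j^+,\Lambda'').$$
By telescoping, the $\Delta_j$ sum to $h_1$ per unit time. Moreover,
$$\Delta_j-\widehat\Delta_j\le(\ln|\tilde y_{\tau_j}|-\Lambda')^++(\ln^-|\tilde y_{\tau_j+1}|-\delta\Lambda)^+ .$$
Even when summed over all times, these two terms contribute $O(e^{-\delta\Lambda})$ per unit time. So the sum $\Sigma$ of the $\widehat\Delta_j$ per unit time is at least $h_1-o(1)$.

Put $Y=\tilde y_{\tau_j+1}$ and $g=\tau_{j+1}-\tau_j-1$. A real input cannot change an imaginary part, so
$$\Delta_{j+1}\le\psi_g(Y):=\ln\frac{|Y|}{|\operatorname{Im}(e^{\mathrm ig\varphi}Y)|}.$$
By (2), $|\sin l\varphi|\ge(l+2)^{-C}$ for $l\ge1$. For large $\Lambda$, at most one $g\in[0,\Lambda^2]$ therefore has $\psi_g(Y)>\delta\Lambda$. Condition on the initial state, the noise, the policy's randomness and the outcomes up to $\tau_j$. This value of $g$ is then determined, and the next delivery occurs at the corresponding time with probability at most $q$.

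Call $t$ *regular* if $|\tilde y_t|\le e^{\Lambda'}$ and $|\operatorname{Im}(e^{\mathrm ig\varphi}\tilde y_t)|\ge e^{-\delta\Lambda}$ for all integers $0\le g\le\Lambda^2$. The Gaussian variable $\tilde y_t-y_t$ is nondegenerate in the plane. Together with Markov's inequality, this shows that irregular times have density $O(\Lambda^2e^{-\delta\Lambda})$.

If $\tau_j$ and $\tau_j+1$ are regular, then $\widehat\Delta_j+\psi_g(Y)\le\Lambda''$ for all $g\le\Lambda^2$. Under the same conditioning,
$$\mathbf E\big[\widehat\Delta_{j+1}\mathbb 1_{\{g\le\Lambda^2\}}\big]\le q(\Lambda''-\widehat\Delta_j)+\delta\Lambda .$$
Irregular times and gaps longer than $\Lambda^2$ occur $O(\Lambda^{-2})$ times per unit time, so they contribute $o(1)$ to $\Sigma$. There are at most $q/\Lambda$ deliveries per unit time. Summing over $j$ gives
$$(1+q)\Sigma\le\frac q\Lambda(q\Lambda''+\delta\Lambda)+o(1).$$
Letting $\Lambda\to\infty$ and $\delta\to0$ yields $(1+q)h_1\le q^2E/2$. ∎

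### Proof of Theorem 7

*Lower bound.* Fix $k$ and put $\Theta=\theta^{4-(k-2\sqrt k)/m}$. Then $\Theta\le\theta^{-k}$, and (7) gives $\theta^s\le H/\Theta$.

In three cases, the $k$th term of (4) is at most $2h_1/q$, so Theorem 4 suffices.

- If $s\le0$, then $\Theta\le H$.
- If $L\ge k$, then $\Theta\le\theta^{-L}\le1/q$.
- If $k\ge2$ and $1-\theta\le1/k$, then $\Theta\le4\le k^5$.

Otherwise $s\ge1$, $L<k$ and $1-\theta>1/k$. Hence $\kappa\le k^5/\Theta$.

Cut time at the multiples of $b^2$ and after every $M$th transmission. This gives at most $1/(M\Lambda)+b^{-2}$ segments per unit time. Proposition 11 applies conditionally to $\tilde y$ on each segment. Collapses in distinct blocks of equal parity are at least $b$ apart, so each segment marks at most $2Z$ blocks. Therefore
$$f\le2(C_0+\kappa M)\Big(\frac1{M\Lambda}+\frac1{b^2}\Big).$$
Insert this in (11), and let $\Lambda\to\infty$, $M\to\infty$ and $\delta\to0$, in that order. We obtain $h_k\le\kappa E$. Thus $\mathcal E_-\ge h_k/\kappa\ge k^{-5}h_k\Theta$.

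*Upper bound.* Apply Proposition 9 with all breaks, so that $h_{k_{i-1}+1}=h_{k_i}$. Let $\Omega$ be the maximum in (5). By (6),
$$h_kN_k\le kh_k\theta^{-k/m}/q\le\Omega/(qk^4).$$
Hence $\mathcal E_+\le2(\pi^2/6)^2\,\Omega/q<6\Omega/q$. ∎

### Proof of Corollary 8

Use $k=d$ in (4), and use $h_k\le h_1$ in (5). Since $\theta\ge q$,
$$\frac{d-2\sqrt d}{m}\ln\frac1\theta-O(\ln d)\le\ln\frac{\mathcal E_\pm}{h_1}\le\frac dm\ln\frac1\theta+O(\ln d).$$
This proves (a). By Lemma 6(c), $qp^L\le\ln(1/\theta)\le p^L/q$. The ratios are therefore polynomially bounded exactly when $dp^L=O(\ln d)$, which is (b). ∎
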